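# A short proof of the almost-KKT theorem for SLP algorithms without trust region

Claude

*Autonomous unpublished manuscript*

**Abstract**

González Rueda, González Díaz, and Fernández de Córdoba (2019) justified the stopping criterion of sequential linear programming without trust region. For problems posed over a bounded polyhedron, a short step ends at an almost feasible, almost-KKT point, and close to it there is an exactly feasible almost-KKT point. The stationarity errors are measured relative to the size of the multipliers.

The core of their proof is an induction over the possible sets of active constraints. We replace it with the extraction of one convergent subsequence. The resulting proof is self-contained and needs only continuously differentiable data, whereas the original also uses second derivatives of the constraints.

The printed statements need two corrections: the linear constraints must carry multipliers, and the equality multipliers must enter the error bounds in absolute value. We prove the corrected statements in full, and show by examples that they fail without these corrections.

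**Keywords.** Sequential linear programming, NLP problems, Approximate KKT conditions, Active constraints, Stopping criteria

**MSC2020 classification codes.** 90C30, 90C46, 90C55

## 1 Introduction

Sequential linear programming (SLP) solves a nonlinear programming problem (NLP) through a sequence of linearizations, usually with a trust region that limits each step. Motivated by gas transmission networks, González Rueda, González Díaz, and Fernández de Córdoba (2019), hereafter GGF, studied a version with no trust region, SLP-NTR, and its penalized counterpart, PSLP-NTR.

These algorithms need not converge, and they stop when two consecutive iterates are close. The main theoretical result in GGF is that this criterion is sound when the linear constraints define a bounded set. It consists of three statements:

- Near an almost feasible point there is a feasible point at which all the almost active constraints are exactly active (GGF, Theorem 7).
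- Near an almost-KKT point there is a feasible almost-KKT point (GGF, Theorem 8).
- A short SLP-NTR step ends at an almost-KKT point (GGF, Theorem 9).

In the last two statements, the error bound depends on the multipliers. Nearly all the work goes into the first one, whose proof takes up the appendix of GGF.

Our contribution has two parts. The main one is a proof of the first statement that needs no auxiliary results: if it failed along a sequence, then a cluster point of that sequence would be the required feasible point. The second is a shorter derivation of the other two statements. Both follow from one triangle inequality, already used in GGF, and uniform continuity takes the place of Taylor's theorem. This removes the assumption that the constraints are twice differentiable. For completeness, we also give direct proofs of the companion results on convergent sequences and on PSLP-NTR.

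Section 2 presents the setting, the two corrections, and the related literature. Section 3 contains the proofs, and Section 4 concludes. A reader who knows GGF can go straight to Section 3.1, where the main simplification takes place.

## 2 SLP algorithms without trust region

### 2.1 Preliminaries and notations

Let $I$ and $J$ be disjoint finite sets, and consider the problem

$$
\text{(NLP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c_i(x)\le 0\ \ (i\in I),\qquad c_j(x)=0\ \ (j\in J).
$$

The following assumptions hold throughout.

- The objective and the constraints are continuously differentiable on $\mathbb R^n$.
- The inequalities include the rows of a linear system $Ax\le b$ whose solution set $X$ is bounded.
- $K$ is a fixed compact set containing $X$ and the initial point of the algorithm.

Let $F\subseteq X$ be the feasible set and let $I_x=\{i\in I: c_i(x)=0\}$. A *multiplier* is a vector $\lambda\in\mathbb R^{I\cup J}$ with $\lambda_i\ge0$ for all $i\in I$. Its *residual* at $x$ is

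$$
r(x,\lambda)=\nabla f(x)+\sum_{i\in I\cup J}\lambda_i\nabla c_i(x).
$$

Thus, $x\in F$ is a *KKT point* if $r(x,\lambda)=0$ for some multiplier that vanishes on $I\setminus I_x$. We write $\|\cdot\|$ for the Euclidean norm and $\|\lambda\|_1=\sum_i|\lambda_i|$. Finally, $\mathcal I$ denotes the set of functions $t:[0,\infty)\to[0,\infty)$ with $\lim_{s\to0}t(s)=t(0)=0$. It is closed under sums and compositions.

**Remark 1.** Our statements differ from the printed ones in two respects.

- GGF keep $Ax\le b$ apart from the other constraints and omit its multipliers. We count its rows in $I$.
- The error bounds in GGF contain the signed sum of the multipliers. We use $\|\lambda\|_1$, which is what the triangle inequality in their proofs gives. The two agree when no equality multiplier is negative.

Appendix A shows that the statements are false without these corrections. ◁

### 2.2 The algorithms and their multipliers

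The only fact from optimization theory that we use is the optimality condition of linear programming (see, for instance, Bazaraa et al. (2006)). If $x$ minimizes $q^\intercal x$ subject to finitely many affine constraints $a_i(x)\le0$ and $a_j(x)=0$, then there is $\lambda$ such that $q+\sum_k\lambda_k\nabla a_k=0$, with $\lambda_i\ge0$ and $\lambda_ia_i(x)=0$ for each inequality.

Denote the linearized constraints at $y$, and the polyhedron they define, by

$$
\ell_i(y,x)=c_i(y)+\nabla c_i(y)^\intercal(x-y),
$$

$$
P(y)=\{x:\ \ell_i(y,x)\le0\ (i\in I),\ \ \ell_j(y,x)=0\ (j\in J)\}\subseteq X.
$$

**Definition 1.** A pair $(y,x)$ with $y\in K$ is an *SLP-NTR step* if $x$ solves the linear problem TNLP$(y)$ of minimizing $\nabla f(y)^\intercal x$ over $P(y)$.

The optimality condition gives each such step a multiplier $\lambda$ with

$$
r(y,\lambda)=0,\qquad \ell_i(y,x)=0\ \text{ for all } i\in I \text{ with }\lambda_i>0. \tag{1}
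$$

For the penalized algorithm, let $I'\subseteq I$ index the inequalities other than $Ax\le b$, and fix penalties $\mu_i\ge0$ for $i\in I'\cup J$.

**Definition 2.** A pair $(y,x)$ with $y\in K$ is a *PSLP-NTR step* if $x$ minimizes, over $X$, the function

$$
p(y,x)=\nabla f(y)^\intercal x+\sum_{i\in I'}\mu_i\max\{\ell_i(y,x),0\}+\sum_{j\in J}\mu_j|\ell_j(y,x)|.
$$

This is the linear problem of minimizing $\nabla f(y)^\intercal x+\sum_{i\in I'\cup J}\mu_is_i$ subject to $Ax\le b$, to $\ell_i(y,x)\le s_i$ and $s_i\ge0$ for $i\in I'$, and to $\pm\ell_j(y,x)\le s_j$ for $j\in J$. For $i\in I$, let $\lambda_i$ be the multiplier of the corresponding row of $Ax\le b$ or of $\ell_i\le s_i$. For $j\in J$, let $\lambda_j$ be the multiplier of $\ell_j\le s_j$ minus that of $-\ell_j\le s_j$. Stationarity in $x$ and complementary slackness give

$$
r(y,\lambda)=0,\qquad \ell_i(y,x)\ge0\ \text{ for all } i\in I \text{ with }\lambda_i>0. \tag{2}
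$$

A sequence $\{x^k\}$ is *generated* by one of the algorithms if every pair $(x^k,x^{k+1})$ is a step of that algorithm.

### 2.3 State of the art

The closest work is GGF itself, from which we take the algorithms, the definitions, and the statements. Their proof of Theorem 7, the only one we know, has four stages. It first shows that almost feasible points are close to $F$ (Proposition 6). It then partitions $F$ by active sets and bounds the inactive constraints near each point (Remark 5 and Lemma 11). Next, it builds a compact set and a threshold for each active set, by downward induction (Lemma 12). Finally, it inverts the dependence between thresholds and tolerances.

Our proof extends the compactness argument that GGF use in the first stage. We observe that the limit point obtained there also inherits the almost active constraints, which makes the other three stages unnecessary.

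The underlying fact, that a constraint inactive at a limit is eventually not almost active, is standard. It is used with $\varepsilon$-active sets in Lucidi et al. (2002), and in the study of approximate KKT sequences; see Qi and Wei (2000) and Andreani et al. (2011). Taking approximate multipliers from the subproblems is also standard in the latter literature. We claim no novelty for these ingredients, only for the shorter route to the results of GGF.

## 3 Theoretical analysis of the algorithms

We begin with convergent sequences. The two results on them are not used in Sections 3.1 and 3.2.

For SLP-NTR, GGF assume that the feasible set mapping of the linear problems is lower semicontinuous at TNLP$(\bar x)$, where $\bar x=\lim x^k$. Since the coefficients of TNLP$(x^k)$ converge to those of TNLP$(\bar x)$, this gives the following property, which is all we need:

$$
\text{every } z\in P(\bar x)\text{ is the limit of a sequence } z^k\in P(x^k). \tag{LSC}
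$$

**Theorem 1** (GGF, Theorem 4). *Suppose that a sequence generated by SLP-NTR converges to $\bar x$ and that (LSC) holds. Then $\bar x$ solves TNLP$(\bar x)$, is feasible for NLP, and is a KKT point.*

*Proof.* We have $x^{k+1}\in P(x^k)$ and $\ell_i(x^k,x^{k+1})\to\ell_i(\bar x,\bar x)=c_i(\bar x)$, so $\bar x$ belongs to both $F$ and $P(\bar x)$. Given $z\in P(\bar x)$, take $z^k$ as in (LSC). Passing to the limit in $\nabla f(x^k)^\intercal(z^k-x^{k+1})\ge0$ shows that $\bar x$ solves TNLP$(\bar x)$. Then (1), with $y=x=\bar x$, gives the KKT conditions. □

The penalized version needs no semicontinuity assumption.

**Proposition 2** (GGF, Proposition 5). *If a sequence generated by PSLP-NTR converges to $\bar x\in F$, then $\bar x$ is a KKT point.*

*Proof.* For each $z\in X$, pass to the limit in $p(x^k,x^{k+1})\le p(x^k,z)$. This shows that $(\bar x,\bar x)$ is a PSLP-NTR step. By (2), $r(\bar x,\lambda)=0$, and $c_i(\bar x)\ge0$ for all $i\in I$ with $\lambda_i>0$. Since $\bar x$ is feasible, these constraints are active. □

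We now turn to the stopping criterion, for which convergence is not assumed.

### 3.1 Almost feasible points

**Definition 3.** Let $\varepsilon\ge0$. A point $x\in K$ is *$\varepsilon$-feasible* if $c_i(x)\le\varepsilon$ for all $i\in I$ and $|c_j(x)|\le\varepsilon$ for all $j\in J$. Its set of *$\varepsilon$-active constraints* is $I_x^\varepsilon=\{i\in I:|c_i(x)|\le\varepsilon\}$.

The next theorem is the central one. Its proof uses only the compactness of $K$ and the continuity of the finitely many constraints.

**Theorem 3** (GGF, Theorem 7). *There are $\hat t\in\mathcal I$ and $\bar\varepsilon>0$ with the following property. For each $\varepsilon\in[0,\bar\varepsilon)$ and each $\varepsilon$-feasible point $x$, some $\bar x\in F$ satisfies*

$$
\|x-\bar x\|\le\hat t(\varepsilon)\qquad\text{and}\qquad I_x^\varepsilon\subseteq I_{\bar x}.
$$

*Proof.* Let $d(x,\varepsilon)$ be the distance from $x$ to the closed set $\{z\in F: I_x^\varepsilon\subseteq I_z\}$, with value $+\infty$ if that set is empty. Let $t(\varepsilon)\in[0,+\infty]$ be the supremum of $d(x,\varepsilon)$ over the $\varepsilon$-feasible points $x$, with value $0$ if there are none. Clearly, $t(0)=0$.

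We claim that $t(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise, there are $\rho>0$, numbers $\varepsilon_k\to0$, and $\varepsilon_k$-feasible points $x^k$ with $d(x^k,\varepsilon_k)>\rho$. After passing to a subsequence, $x^k\to z\in K$, and $z\in F$ by continuity. For each of the finitely many $i\in I\setminus I_z$, we have $|c_i(x^k)|\to|c_i(z)|>0$, and so $|c_i(x^k)|>\varepsilon_k$ for large $k$. Therefore, $I_{x^k}^{\varepsilon_k}\subseteq I_z$ for large $k$, and

$$
\rho<d(x^k,\varepsilon_k)\le\|x^k-z\|\to0,
$$

a contradiction.

Now choose $\bar\varepsilon>0$ such that $t\le1$ on $[0,\bar\varepsilon)$, let $\hat t=\min\{t,1\}$, and take as $\bar x$ a point at which the distance $d(x,\varepsilon)$ is attained. □

### 3.2 Almost KKT points

**Definition 4.** Let $\varepsilon_1,\varepsilon_2\ge0$. A point $x\in K$ is an *$(\varepsilon_1,\varepsilon_2)$-KKT point with multiplier $\lambda$* if it is $\varepsilon_1$-feasible, $\lambda$ vanishes on $I\setminus I_x^{\varepsilon_1}$, and $\|r(x,\lambda)\|\le\varepsilon_2$.

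In particular, a $(0,\varepsilon_2)$-KKT point is feasible, and only its active constraints carry multipliers.

For $\delta\ge0$, define

$$
\tau(\delta)=\max|c_i(x)-\ell_i(y,x)|,\qquad \omega(\delta)=\max\|\nabla\varphi(x)-\nabla\varphi(y)\|.
$$

The maxima run over all $x,y\in K$ with $\|x-y\|\le\delta$, all $i\in I\cup J$, and all functions $\varphi$ among $f$ and the constraints. Each of the finitely many expressions being maximized is uniformly continuous on $K\times K$ and vanishes when $x=y$. Hence $\tau,\omega\in\mathcal I$. By the triangle inequality, whenever $x,y\in K$ and $\|x-y\|\le\delta$,

$$
\|r(x,\lambda)\|\le\|r(y,\lambda)\|+(1+\|\lambda\|_1)\,\omega(\delta). \tag{3}
$$

The two remaining theorems come from moving the point in (3) while keeping the multiplier. First, we move from an almost feasible point to a feasible one.

**Theorem 4** (GGF, Theorem 8). *Take $\hat t$ and $\bar\varepsilon$ from Theorem 3. Let $x$ be an $(\varepsilon_1,\varepsilon_2)$-KKT point with multiplier $\lambda$, where $\varepsilon_1<\bar\varepsilon$. Then some $\bar x\in F$ with $\|x-\bar x\|\le\hat t(\varepsilon_1)$ is a $(0,\varepsilon^*)$-KKT point with the same multiplier, where*

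$$
\varepsilon^*=\varepsilon_2+(1+\|\lambda\|_1)\,\omega(\hat t(\varepsilon_1)).
$$

*Proof.* Take $\bar x$ from Theorem 3. Since $I_x^{\varepsilon_1}\subseteq I_{\bar x}$, the multiplier vanishes on $I\setminus I_{\bar x}$. By (3), $\|r(\bar x,\lambda)\|\le\varepsilon^*$. □

Second, we move from the beginning of a step, where the residual is zero, to its end.

**Theorem 5** (GGF, Theorem 9). *Let $(y,x)$ be an SLP-NTR step with $\|x-y\|\le\delta$, and let $\lambda$ be any multiplier satisfying (1). Then $x$ is an $(\varepsilon_1,\varepsilon_2)$-KKT point with multiplier $\lambda$, where*

$$
\varepsilon_1=\tau(\delta)\qquad\text{and}\qquad\varepsilon_2=(1+\|\lambda\|_1)\,\omega(\delta).
$$

*Proof.* Each $c_i(x)$ is within $\tau(\delta)$ of $\ell_i(y,x)$. Since $x\in P(y)$, the point $x$ is $\tau(\delta)$-feasible and, by (1), every $i\in I$ with $\lambda_i>0$ is $\tau(\delta)$-active. Since $r(y,\lambda)=0$, inequality (3) gives $\|r(x,\lambda)\|\le\varepsilon_2$. □

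**Remark 2.** Nothing is lost by dropping the second derivatives. If $K$ is convex and the constraints are twice continuously differentiable, with Hessians bounded in norm by $R$ on $K$, then Taylor's formula gives $\tau(\delta)\le R\delta^2/2$. This is the rate obtained in the proof in GGF. Note also that $\hat t$, $\tau$, and $\omega$ depend only on NLP and $K$, and not on the sequence generated by the algorithm. ◁

Together, these theorems give the justification of the stopping criterion.

**Corollary 6.** *There are $t\in\mathcal I$ and $\bar\delta>0$ with the following property. Let $(y,x)$ be an SLP-NTR step with $\|x-y\|\le\delta<\bar\delta$, and let $\lambda$ satisfy (1). Then there is $\bar x\in F$ such that $\lambda$ vanishes on $I\setminus I_{\bar x}$,*

$$
\|x-\bar x\|\le t(\delta),\qquad\text{and}\qquad\|r(\bar x,\lambda)\|\le(1+\|\lambda\|_1)\,t(\delta).
$$

*Proof.* Choose $\bar\delta$ such that $\tau<\bar\varepsilon$ on $[0,\bar\delta)$. Apply Theorem 5 and then Theorem 4, and take $t=\hat t\circ\tau+\omega+\omega\circ\hat t\circ\tau$. □

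The same argument covers the penalized algorithm. As in GGF, almost feasibility is now a hypothesis.

**Proposition 7** (GGF, Proposition 10). *Let $(y,x)$ be a PSLP-NTR step with $\|x-y\|\le\delta$, and let $\lambda$ be any multiplier satisfying (2). If $x$ is $\varepsilon$-feasible, then it is an $(\varepsilon_1,\varepsilon_2)$-KKT point with multiplier $\lambda$, where $\varepsilon_1=\varepsilon+\tau(\delta)$ and $\varepsilon_2=(1+\|\lambda\|_1)\,\omega(\delta)$.*

*Proof.* The point $x$ is $\varepsilon_1$-feasible. If $i\in I$ and $\lambda_i>0$, then (2) and $\varepsilon$-feasibility give $-\tau(\delta)\le c_i(x)\le\varepsilon$, so $i\in I_x^{\varepsilon_1}$. The bound on the residual follows from (2) and (3). □

## 4 Conclusions and future research

For continuously differentiable problems over a bounded polyhedron, the justification of the SLP-NTR stopping criterion reduces to one convergent subsequence, uniform continuity, and the optimality condition of linear programming. The partition of the feasible set, the induction over active sets, and the second derivatives are not needed.

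Two limitations of the original results remain. The function $\hat t$ comes from compactness and is not explicit. Also, the bounds on the residual grow with the multipliers, so they give a small absolute error only when the multipliers are under control. Explicit estimates of both quantities for gas network models would turn Corollary 6 into a computable guarantee.

## A Examples for Remark 1

These examples are not used in the proofs. In each of them $K=X$, and $t_1,t_2\in\mathcal I$ are arbitrary candidates for the functions in the printed statements.

### A.1 The linear constraints need multipliers

Minimize $f(x)=x$ over $X=[0,1]$, with no other constraints. Starting from $0$, SLP-NTR generates the constant sequence $0$. If the rows of $Ax\le b$ carry no multipliers, then the residual equals $1$. Theorem 9 in GGF would give $1\le t_2(\delta)$ for every $\delta>0$, which is impossible.

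### A.2 The equality multipliers need absolute values

Let $X=[-1,1]^2$, with points written as $(\alpha,\beta)$. The only other constraint is $\beta=0$, and we denote its multiplier by $v$.

*Theorem 9 in GGF.* Take $f(\alpha,\beta)=\beta+\alpha^2/2+\alpha^3/3$. Every linearized problem has feasible set $[-1,1]\times\{0\}$, and $\partial f/\partial\alpha=\alpha(1+\alpha)$ vanishes at $\alpha=0$ and $\alpha=-1$ and is positive for $\alpha>0$. Thus, with $\delta_k=2^{-k}$, SLP-NTR can generate the sequence

$$
(0,0),\ (\delta_1,0),\ (-1,0),\ (0,0),\ (\delta_2,0),\ (-1,0),\ \dots
$$

In the step from $(0,0)$ to $(\delta_k,0)$, we have $v=-1$ and all other multipliers are zero. The signed bound on the residual is therefore $(1+v)\,t_2(\delta_k)=0$. For large $k$, however, no box constraint is $t_1(\delta_k)$-active at $(\delta_k,0)$. The first coordinate of every admissible residual there is then $\delta_k(1+\delta_k)>0$, so the bound fails.

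*Theorem 8 in GGF.* Take $f(\alpha,\beta)=\alpha+2\beta-\alpha\beta$. Let $\varepsilon\in(0,1)$ be small enough that $t_1(\varepsilon)\le1/2$ and $t_2(\varepsilon)\le1/2$. The point $(0,\varepsilon)$ is an $(\varepsilon,1-\varepsilon)$-KKT point with $v=-2$. A feasible point within distance $t_1(\varepsilon)$ of it has the form $(s,0)$ with $|s|\le1/2$, so no box constraint is active there. Let $\bar v$ be any equality multiplier at that point, and let $w=1+\bar v$. The signed bound reads

$$
\sqrt{1+(1-s+w)^2}\le1-\varepsilon+w\,t_2(\varepsilon).
$$

If $w\le0$, then the right-hand side is less than $1$, and the bound fails. If $w>0$, then the left-hand side is at least $(2-s+w)/\sqrt2>1+w/2$, and it fails again.
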